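# Popularity-Based Recommendations When Nobody Buys Twice, and the Loss of the Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Leucci, Panconesi, Raghavan and Terolli proved that a market driven by popularity-based recommendations over a social network has a unique steady state when products can be bought repeatedly. They left open the case of books and films. We show that their theorem does not extend to it. We keep their uniform recommender, give each genre an unlimited supply of titles, and let buyers decline titles they already own. If the probability $\alpha$ of asking for a recommendation is close enough to 1, there are directed networks on which a genre's market share is decided by the early history, or swings forever between almost 0 and almost 1. Predicting the winning genre is PSPACE-hard. In the other direction, shares converge almost surely on every network if $\alpha\le 0.3$, and for every $\alpha<1$ if buyers replace a declined title with a new one of their own choice. In both cases the limit is given by first-passage percolation.

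## 1. Introduction

A recommender system (RS) learns from purchases that it has itself helped to cause. To judge its long-run effect on a market, one must know where this feedback leads.

Bressan et al. [5] gave a very general answer. In their model a buyer either follows his own taste or copies a random past purchase of a neighbour in a social network. Provided old purchases lose their weight over time, expected market shares converge. The limit ignores the initial history and is a generalized PageRank, so it is easy to compute on any network.

The model assumes that a product can be bought again and again. Books and films are different, and [5] names them as a case for future work. Does a market of such goods have a steady state too?

We study this question with a small change to the model. Each product becomes a *genre* with an unlimited supply of *titles*, and each purchase history becomes a set. A recommendation is still a uniformly random item from a neighbour's history. If the buyer already has it, he declines.

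Our main result is that the steady state can then be lost. When $\alpha$ exceeds a constant $\alpha_0<1$, such a market can iterate an arbitrary Boolean circuit and display the result as the market share of a genre. The share may therefore depend entirely on the initial history, or never settle, and its fate is PSPACE-hard to predict. This happens with two genres, equal purchasing rates, a common $\alpha$ and an unweighted directed graph. It also happens if the RS removes owned titles before making its suggestion.

The cause is dilution. A title is harder to find in a large collection than in a small one. Moreover, the size of a collection now depends on how much the collections feeding it overlap. A small change in overlap can be compounded along a path into a very large change in the number of titles that get through.

We also locate two regimes in which the steady state survives. One is $\alpha\le0.3$, which includes the value $0.2$ used in the experiments of [5]. The other allows any $\alpha<1$, but has the buyer replace a redundant recommendation with a new title of his own choice. In both, first-passage percolation takes the place of PageRank.

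Our examples are worst-case constructions. Their constants are enormous and $\alpha_0$ is extremely close to 1. They rule out a general theorem like that of [5], but say nothing about typical social networks.

Section 2 reviews earlier work. Section 3 gives the model and the theorems, and Section 4 builds the examples. The analytic proofs are in the appendix.

## 2. Related Work

The closest work is [5], whose limit has the form of the Friedkin–Johnsen equilibrium [9]. Convergence is also known for related linear urns on directed graphs [12]. We know of no earlier analysis of the single-purchase case.

Lock-in by early events is a classical effect of increasing returns [2]. Urns with nonlinear reinforcement can have several stable limits [8, 14] or cycle [8]. In those models the sampling rule is nonlinear by design. Here all sampling is uniform, and the dynamics never looks at genres.

PSPACE-hardness is known for majority dynamics [6, 10] and for Bayesian opinion exchange [11]. We follow the circuit-simulation strategy of [6, 10], using ring oscillators and master–slave latches from standard digital design. In majority dynamics each agent is already a threshold gate. Our main task is to obtain a gate from agents who only copy at random.

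Random copying between growing sets appears in multi-message gossip [16], where the question is how fast a fixed set of pieces spreads. The link between growth processes and exponential passage times is classical [15], and decaying functions of random distances have been proposed as influence measures [7]. In our convergent cases such a measure emerges from the purchasing process. Those proofs use stochastic approximation [3, 4] and a squeezing argument familiar from monotone systems [1].

## 3. A Model for Single-Purchase Markets

Users, graph and parameters are as in [5].

**Genres and titles.** There are finitely many genres, each with infinitely many titles. We track one genre $p^*$.

**Users.** Each of $n$ users $u$ has:

- a purchasing rate $f_u>0$, with $\sum_u f_u=1$;
- a preference distribution over genres, which gives $p^*$ probability $b_u$;
- a probability $\alpha_u\in[0,1)$ of asking for a recommendation;
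- a *library* $L_u$, the set of titles he owns.

The initial libraries are finite, nonempty and otherwise arbitrary. Together they form the *initial history*.

**The graph.** An arc $vu$ means that $u$ *follows* $v$. Self-loops are allowed. The weights $w_{vu}$ of the arcs entering $u$ sum to 1. A user who follows nobody has $\alpha_u=0$.

**The purchasing process.** At each step $t=1,2,\dots$, user $u$ is selected with probability $f_u$.

- With probability $1-\alpha_u$ he makes a *discovery*: he draws a genre from his preferences and buys a title of that genre that nobody owns yet.
- Otherwise he *consults* a user $v$, chosen with probability $w_{vu}$, and is offered a uniformly random title of $L_v$. He buys it if he does not own it.

**Redundant recommendations.** If he does own it, a *policy* decides what happens. Under *declining* he buys nothing. Under *substitution* he makes a discovery.

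More generally, a policy is *non-substituting* if a consultation ends with no purchase or with a title of $L_v\setminus L_u$, and all those titles have the same probability $\pi$ of being bought, where

$$\frac1{|L_v|}\le\pi\le\frac1{|L_v\setminus L_u|}.\tag{1}$$

Declining gives the left end of (1). An RS that filters out owned titles gives the right end. Asking $v$ again a bounded number of times lies in between.

**Definition 1 (Basic scenario [5]).** All rates equal $1/n$, the arcs entering a user have equal weights, and every user who follows somebody has $\alpha_u=\alpha$.

**Remarks.** If duplicates were bought and kept, the genre counts would follow exactly the process of [5] with uniform memory. An infinite catalogue is needed for sales to continue forever. We idealize it by assuming that independent discoveries never coincide. Every library grows without bound, so the weight of each old purchase tends to zero, as [5] requires.

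### 3.1 Analysis of the model

The *market share* $\sigma(t)$ is the fraction of the purchases in the first $t$ steps that have genre $p^*$. Given $\varepsilon$, say that $p^*$ *wins* if $\liminf\sigma(t)\ge1-\varepsilon$ and *loses* if $\limsup\sigma(t)\le\varepsilon$.

**Theorem 1.** *For every $\varepsilon\in(0,1/3)$ there is $\alpha_0<1$ such that the following holds in the basic scenario with two genres, for every $\alpha\in[\alpha_0,1)$ and every non-substituting policy.*

*(a) There is a market in which $p^*$ wins with probability at least $1-\varepsilon$ from one initial history, and loses with probability at least $1-\varepsilon$ from another. From every initial history, both outcomes have positive probability.*

*(b) There are a market and an initial history for which, with probability at least $1-\varepsilon$, both $\liminf\sigma(t)\le\varepsilon$ and $\limsup\sigma(t)\ge1-\varepsilon$.*

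*(c) Given a market and an explicitly listed initial history, it is PSPACE-hard to distinguish the case that $p^*$ wins with probability at least $1-\varepsilon$ from the case that it loses with probability at least $1-\varepsilon$.*

By (a) with small $\varepsilon$, even the expected share has no limit independent of the history. By (c), knowing the history does not lead to an efficient prediction unless P = PSPACE.

**When the steady state survives.** Let $a_{vu}=\alpha_uf_uw_{vu}$ and $\lambda_u=(1-\alpha_u)f_u$. For a positive vector $c$, give each arc $vu$ an independent exponential length of rate $a_{vu}/c_v$. Let $T_{su}$ be the length of a shortest path from $s$ to $u$, with $T_{uu}=0$ and $T_{su}=\infty$ if there is no path. Define

$$Z_{su}(c)=\mathbf E\big[e^{-T_{su}}\big].$$

Say that the market *settles at* $(\mu,c)$ if, from every initial history and almost surely, the following holds for all $u$: the ratio $|L_u|/t$ tends to $c_u$, and the fraction of $L_u$ that has genre $p^*$ tends to

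$$\frac1{c_u}\sum_s\mu_sZ_{su}(c)\,b_s.\tag{2}$$

**Theorem 2.** *Under declining, suppose that $\alpha_u\le0.3$ for all $u$. Then $c^T=\lambda^TZ(c)$ has a unique positive solution $c$, and the market settles at $(\lambda,c)$.*

**Theorem 3.** *Under substitution, for any values $\alpha_u<1$, the matrix $Z(f)$ is invertible and the market settles at $(\mu,f)$, where $\mu^T=f^TZ(f)^{-1}$.*

Both theorems allow arbitrary graphs, weights and rates.

**Influence and variety.** In both cases $\sigma(t)\to\gamma\cdot b$, where

$$\gamma_s=\frac{\mu_s\sum_uZ_{su}(c)}{\sum_uc_u}.$$

This is the counterpart of the influence vector of [5]. For example, take an oriented star in the basic scenario. The centre accounts for a fraction $\alpha$ of each leaf's purchases in [5], and for $\alpha/(1+\alpha)$ under substitution.

The number of distinct titles sold per step tends to $\sum_s\mu_s$. Under substitution with equal rates this is $\frac1n\mathbf 1^TZ^{-1}\mathbf 1$. Up to the factor $1/n$, the variety of the market is thus the *magnitude* of $Z$ in the sense of Leinster [13].

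We do not know what happens under declining for $0.3<\alpha<\alpha_0$, or whether Theorem 2 holds for a filtering RS.

## 4. Markets That Compute

This section proves Theorem 1. Fix $\delta=\min\{\varepsilon/2,\,1/100\}$.

### 4.1 Setup

A *NOR network* is a finite set of gates, each having at most three gates as inputs. Cycles are allowed. Some gates without inputs are marked as *timers*, and one gate that is not a timer is the *readout*.

We turn such a network into a market in the basic scenario. The construction uses large integers $B,M,D$, chosen in that order, and

$$k=B^2,\qquad K=\big\lceil Be^{-B/2}M^{k+1}\big\rceil.$$

We measure time in two further ways, regarding libraries as step functions of real time:

$$\tau=\frac{\alpha t}{nD},\qquad\theta=\frac{\ln\tau}{k}.$$

All rates are per unit of $\tau$. The market is assembled from the following kinds of user.

- A *source* follows nobody. He makes discoveries at rate $D/\alpha$.
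- A *dummy* follows only himself. There are $D-1$ dummies.
- A *sampler of $v$* follows $v$ and all the dummies, so he consults $v$ at rate exactly 1. A *feed* is a sampler of a source whom nobody else follows.
- A *collector* follows a set of samplers whose size is bounded in terms of $B$ and $M$. For large $D$ he consults each of them very often.

**Gates.** Each gate $g$ has a collector, its *store*, who follows $BM$ feeds of his own. It also has $M$ samplers of the store, its *outlets*. Let $O_g$ be the union of the outlets' libraries.

**Wires.** For each input $g'$ of $g$ we add $K$ disjoint *lines*

$$u_0\to v_1\to u_1\to\dots\to v_k\to u_k.$$

Here $u_0$ is a feed, $v_i$ is a collector who follows $u_{i-1}$ and all outlets of $g'$, and $u_i$ is a sampler of $v_i$. The store of $g$ follows $u_k$.

**Timers.** Each timer has a *veteran*, who follows only himself and may have a large initial library. The timer's store also follows $B^2M$ samplers of the veteran.

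**Audience.** If there are $n_0$ users so far, we add $BDn_0$ samplers of the readout's store.

**Preferences.** The sources of the lines always discover titles of genre $p^*$. All other users always discover titles of the other genre.

Let $h_g$ be the size of the library of $g$'s store, divided by $M\tau$. The *signal* of $g$ and its moving average are

$$x_g=\min\{1,B/h_g\},\qquad\bar x_g(\theta)=\int_{\theta-1}^{\theta}x_g(\theta')\,d\theta'.$$

The gate is *on* if $x_g\ge1-\delta$ and *off* if $x_g\le\delta$.

The idea is as follows. When $g'$ is on, its store is small and its outlets overlap, so $O_{g'}$ shrinks by a factor of about $1-1/B$. A line's own titles are then slightly less diluted in each $v_i$. Over $k$ stages their number gains a factor of about $e^B$. They flood the store of $g$ and turn it off. The next lemma, proved in the appendix, makes this precise.

**Lemma 1.** *There are $B,M,D$ and $\alpha_0<1$, depending only on $\delta$, with the following property. Take any $\alpha\in[\alpha_0,1)$, any non-substituting policy, any NOR network, and any initial history in which all users except the veterans own at most $H$ titles. There is a time $\theta_*$, with $e^{k\theta_*}$ a fixed polynomial in $n$ and $H$, such that with probability at least $1-\delta$ the following holds for all $\theta\ge\theta_*$.*

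*(i) A gate other than a timer is off if some input $g'$ has $\bar x_{g'}(\theta)\ge\frac12+\delta$. It is on if all inputs have $\bar x_{g'}(\theta)\le\frac12-\delta$.*

*(ii) A timer whose veteran starts with $P$ titles is off if $\theta\le\theta_P-\delta$ and on if $\theta\ge\theta_P$, where $\theta_P=k^{-1}\ln(P/M)$.*

*(iii) If the readout is off throughout $[\theta-1,\theta]$, then $\sigma\ge1-2\delta$ at time $\theta$. If it is on throughout, then $\sigma\le2\delta$.*

For the rest of this section we work on this event and measure time by $\theta$. Part (i) gives a simple rule.

**(R)** A gate other than a timer is off at time $\theta$ if some input is on throughout $[\theta-1,\theta-\frac13]$. It is on if all inputs are off throughout that interval.

A *reset gate* is a gate whose only input is a timer. By (i) and (ii), it is on during $[\theta_*+1,\ \theta_P+\frac12-3\delta]$. It is off from time $\max\{\theta_*+1,\ \theta_P+\frac12+3\delta\}$ onwards.

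### 4.2 Lock-in

A *latch* is a pair of gates $q^0,q^1$. For $z\in\{0,1\}$, the inputs of $q^{1-z}$ are $q^z$ and one or two further gates, the *writers of $z$*. The latch *holds $z$* when $q^z$ is on and $q^{1-z}$ is off.

**Lemma 2.** *Suppose all writers of $1-z$ are off throughout an interval $I\subseteq[\theta_*,\infty)$. If the latch holds $z$ during a unit subinterval, it holds $z$ for the rest of $I$. If a writer of $z$ is on during a subinterval of length 3, the latch holds $z$ from the last unit of that subinterval to the end of $I$.*

*Proof.* For the first claim, (R) extends the period during which the latch holds $z$ by $1/3$ at a time. For the second, (R) shows that $q^{1-z}$ is off during the last two units of the subinterval. Hence $q^z$ is on during the last unit, and the first claim applies. ∎

*Proof of Theorem 1(a).* Take one latch, with readout $q^0$, and two timers. The only writer of $z$ is the reset gate of timer $z$.

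Suppose the veteran of timer $z$ starts with $P$ titles and everybody else with at most $H$. If $P$ is large enough, the writer of $z$ stays on for at least three units after the other writer has turned off for good. By Lemma 2 the latch eventually holds $z$ forever. By Lemma 1(iii), $p^*$ wins if $z=1$ and loses if $z=0$.

From any initial history, there is a positive probability that the first $P$ steps are all discoveries by a chosen veteran. Apply the argument to the process restarted at that point. The first $P$ purchases do not affect the limit points of $\sigma$. ∎

### 4.3 A clock

Let $N\ge9$ be odd and let $R$ be a reset gate. The *clock* consists of gates $C_0,\dots,C_{N-1}$. The inputs of $C_0$ are $C_{N-1}$ and $R$. For $i\ge1$ the only input of $C_i$ is $C_{i-1}$.

Choose $P$ so that $\theta_P\ge\theta_*+N+10$, and put $\theta_{-1}=\theta_P+\frac12$. By (R), the even gates are off and the odd gates are on throughout $[\theta_{-1}-9,\theta_{-1}]$. We show that a single wave then travels round the ring forever without blurring.

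**Lemma 3.** *There are times $\theta_0,\theta_1,\dots$, with $|\theta_{j+1}-\theta_j-\frac12|\le3\delta$ for all $j\ge-1$, such that the following holds. Give $C_i$ a nominal state that starts as above and flips at each $\theta_j$ with $j\ge0$ and $j\equiv i\pmod N$. From time $\theta_{-1}-9$ onwards, $C_i$ is in its nominal state except within $3\delta$ of its flips.*

*Proof.* Regard $\theta_{-1}$ as a flip of $R$. Call $[\theta_j-3\delta,\theta_j+3\delta]$ the *zone* of flip $j$. Let $y_j$ be the signal of the flipping gate if it goes from off to on, and one minus that signal otherwise. Let $m_j\in[0,6\delta]$ be the integral of $y_j$ over the zone, and define recursively

$$\theta_{j+1}=\theta_j+\tfrac12+3\delta-m_j.$$

The claim holds up to time $\theta_{-1}$. Assume it holds up to $\theta-\delta$, and consider $C_i$ at time $\theta$.

One input of $C_0$ has moving average at most $2\delta$ and can be ignored: this is $C_{N-1}$ if $\theta\le\theta_{-1}+2$, and $R$ afterwards. So every $C_i$ has one relevant input. The window $[\theta-1,\theta]$ meets at most one zone of that input.

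Suppose first that the window contains the whole zone of flip $j$. Then, up to an error of $2\delta$,

$$\bar y_j(\theta)=m_j+(\theta-\theta_j-3\delta)=\tfrac12+\theta-\theta_{j+1}.$$

One $\delta$ of error comes from the definition of on and off, and the other from the last $\delta$ units of time. If $|\theta-\theta_{j+1}|>3\delta$, Lemma 1(i) puts $C_i$ in its nominal state.

Otherwise a zone covers at most $6\delta$ of the window, at one of its ends. The input has a single nominal state on the rest, and its moving average is within $8\delta$ of the corresponding value 0 or 1. For each flip $j$ of the input, either $\theta<\theta_j+3\delta<\theta_{j+1}$ or $\theta>\theta_j+1-3\delta>\theta_{j+1}$. So the nominal state of $C_i$ is the opposite one, and Lemma 1(i) again puts $C_i$ in it. ∎

### 4.4 Running a circuit

**Theorem 4.** *Let $\varepsilon$, $\alpha$ and the policy be as in Theorem 1. Let $F$ be a Boolean circuit of bounded fan-in and depth $d$, with as many outputs as inputs. Let $z_0$ be an input, let $z_{r+1}=F(z_r)$, and let $\beta_r$ be the first bit of $z_r$.*

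*There is a two-genre market in the basic scenario, with $n=O_\varepsilon(|F|)$ users and an initial history of size $\mathrm{poly}(n)\,e^{O_\varepsilon(d+1)}$, for which the following holds with probability at least $1-\varepsilon$. There are steps $t_0<t_1<\cdots$ such that $|\sigma(t_r)-\beta_r|\le\varepsilon$ for all $r$. Moreover, $|\sigma(t)-\beta_r|\le\varepsilon$ throughout $[t_r,t_{r+1}]$ whenever $\beta_r=\beta_{r+1}$.*

*Proof.* At a constant-factor cost, assume that $F$ consists of NOR gates and computes each output bit together with its complement. Take a clock with $N=4m+1$, where $m=4d+40$. For each bit take two latches, a *master* and a *slave*. The slaves supply the inputs of $F$.

For a given output bit of $F$, let $y^z$ be the gate that is true when the bit equals $z$. The writers are as follows.

- The master's writer of $z$ has inputs $C_{m+1}$, $C_{2m}$ and $y^{1-z}$.
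- The slave's writer of $z$ has inputs $C_{3m+1}$, $C_{4m}$ and the master's gate $q^{1-z}$.
- The reset gate $R$ is a second writer of the slave's bit of $z_0$.

The readout is the gate $q^0$ of the first slave. The veteran starts with $P=\lceil Me^{k(\theta_*+N+10)}\rceil$ titles, and every other user with one.

For $r\ge0$ define the intervals

$$W_r=[\theta_{2Nr+m+1}-1,\ \theta_{2Nr+2m}+2],\qquad W'_r=[\theta_{2Nr+3m+1}-1,\ \theta_{2Nr+4m}+2].$$

Consecutive flips are at least $0.47$ apart. Hence $\theta_{-1},W_0,W'_0,W_1,W'_1,\dots$ occur in this order, separated by gaps longer than $d+5$.

By Lemma 3, at any time after $\theta_{-1}-8$ that lies outside the intervals $W_r$, one of $C_{m+1},C_{2m}$ has been on for a full unit. The masters' writers are then off. Inside each $W_r$, both clock gates are off for more than five units. The same holds for the slaves' clocked writers and the intervals $W'_r$.

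By Lemma 2, the gate $R$ makes the slaves hold $z_0$ from time $\theta_{-1}$ until $W'_0$ begins. After $\theta_{-1}+3\delta$ it is off forever.

Suppose the slaves hold $z_r$ from $d+5$ units before $W_r$ until $W'_r$ begins. By (R), the outputs of $F$ show $z_{r+1}$ throughout $W_r$ and the preceding unit. Each master's wrong writer is therefore off from the start of $W_r$ to the start of $W_{r+1}$. Its correct writer is on for at least three units of $W_r$. By Lemma 2, the masters hold $z_{r+1}$ from the end of $W_r$ until $W_{r+1}$ begins.

The same argument shows that the slaves hold $z_{r+1}$ from the end of $W'_r$ until $W'_{r+1}$ begins. This completes the induction. By the first part of Lemma 2, a slave whose bit does not change also holds it during $W'_r$.

Let $t_r$ be the step at which $W_r$ begins, and apply Lemma 1(iii). ∎

*Proof of Theorem 1(b) and (c).* For (b), let $F$ negate a single bit.

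For (c), take a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Assume it halts with its head on the first cell and then keeps its configuration. Encode each cell, including the presence and state of the head, by a constant number of bits. Let the first bit indicate that the head is on the first cell in the accepting state.

Each bit of the next configuration depends on a bounded number of current bits. One step is therefore a circuit $F$ of constant depth. Theorem 4 yields a market and an initial history in polynomial time. With probability at least $1-\varepsilon$, $p^*$ wins if the machine accepts and loses if it rejects. ∎

**Remark.** Apart from the size of the audience, the proof uses large $\alpha$ only to make discoveries by non-sources rare. Suppose the model is extended so that an attempted discovery succeeds with a user-dependent probability. Then Theorem 1 holds for every $\alpha\in(0,1)$. Take this probability to be 1 for sources and small but positive for everybody else, and enlarge the audience by a factor $\lceil1/\alpha\rceil$.

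## Appendix

### Proof of Lemma 1

We choose $B$, $M$, $D$ and $\alpha_0\ge1/2$ in this order, each large enough given $\delta$ and the earlier choices. The notation $O(\cdot)$ hides only absolute constants.

All estimates hold for $\tau$ beyond a threshold. The threshold starts as a polynomial in $n$ and $H$ and is multiplied $O(k)$ times by constants depending only on $\delta$. Its final value defines $\theta_*$.

A quantity is *tiny* if its absolute value is at most $\eta\tau$, where $\eta$ can be made arbitrarily small by the choice of $D$, $\alpha_0$ and the threshold, after $B$ and $M$ are fixed.

**Concentration.** A *counter* $X$ counts the steps at which some event occurs. Its rate $\dot X$ is the conditional probability of an increment at the next step, multiplied by $nD/\alpha$. We use $O(n^2)$ counters. Each involves boundedly many buyers, so its rate is bounded by a constant depending only on $\delta$.

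By Azuma's inequality, at step $t$ a counter differs from the sum of its conditional increment probabilities by more than $t^{2/3}$ with probability at most $2e^{-t^{1/3}/2}$. By a union bound, with probability at least $1-\delta$ this never happens beyond a polynomial threshold. We work on that event. Writing $(\mathcal A\phi)(\tau)=\frac1\tau\int_0^\tau\phi$, we have

$$X=\tau\,\mathcal A\dot X+\text{tiny}.\tag{3}$$

Suppose an estimate of $\dot X$ by a bounded function is valid beyond the threshold. It may then be used inside $\mathcal A$ in (3), because multiplying the threshold by a large constant makes the contribution of earlier times tiny.

**Strays.** A user's *strays* are his initial titles, unless he is a veteran, and his discoveries, unless he is a source. Non-sources make discoveries at rate $D(1-\alpha)/\alpha$. Since $\alpha_0$ is chosen after $D$, any set of users whose size is bounded in terms of $B,M,D$ has a tiny number of strays. In particular, the dummies together own a tiny number of titles.

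**Samplers.** A sampler $u$ of $v$ consults $v$ at rate 1, and all his other titles are strays of himself or of the dummies. Hence

$$|L_u|\le\tau+\text{tiny}\le2\tau.$$

For the same reason he gains at most $\tau-\tau'+\text{tiny}$ titles during $[\tau',\tau]$, for $\tau/2\le\tau'\le\tau$.

A source owns at least $D\tau/2$ titles. By (1), its feed buys the source's discoveries at a rate between $1-(H+2\tau)/(D\tau/2)$ and 1. So the feed owns $\tau+\text{tiny}$ of them.

**Collectors.** Let $v$ be a collector who follows the sampler $u$. We claim that $|L_u\setminus L_v|$ is tiny. Let $\Delta$ bound the in-degrees of collectors; it depends only on $B$ and $M$.

Fix $\zeta\in(0,\frac12)$ and suppose that $|L_u\setminus L_v|>3\zeta\tau$ at time $\tau$. During $[(1-\zeta)\tau,\tau]$, the sampler gains at most $2\zeta\tau$ titles. So $|L_u\setminus L_v|\ge\zeta\tau$ throughout that interval. By (1), $v$ buys from $u$ at rate at least $D\zeta/(2\Delta)$ there. He therefore buys at least $D\zeta^2\tau/(2\Delta)-\text{tiny}$ distinct titles of $L_u$. For large $D$ this exceeds $2\tau$, a contradiction.

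Thus a collector's library differs by a tiny number of titles from the union of the libraries he follows.

**Stores.** The $BM$ feeds alone give $h_g\ge B-1$ for every gate. Consequently $B/h_g=x_g+O(1/B)$.

A line's *own titles* are the discoveries of its source. Let $X_i$ be the number of them that $u_i$ owns. Every other title of $u_k$ lies in $O_{g'}$ or is a stray of a dummy, of a user of the line, or of its source. Also $|O_{g'}|\le2M\tau$, and different lines have disjoint sets of own titles. So for a gate other than a timer,

$$h_g=B+\frac1{M\tau}\sum_{\text{lines into }g}X_k+O(1).\tag{4}$$

**Outlets.** Let $\omega_g=|O_g|/(M\tau)$, which is at most 2. Let $Y$ count the purchases from the store, by outlets, of titles not yet in $O_g$. Then $|O_g|=Y+\text{tiny}$, and all but a tiny part of $O_g$ lies in the store's library.

By (1), an outlet buys each title of the store that he lacks at rate $(1+O(1/M))/(h_gM\tau)$. Summing over outlets and titles gives

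$$\dot Y/M=1-\omega_g/h_g+O(1/M).$$

The right side is $1+O(1/B)$, so (3) gives $\omega_g=1+O(1/B)$. Substituting this back, with $M\ge B^2$, gives $\dot Y/M=1-x_g/B+O(B^{-2})$. A second use of (3) yields

$$\frac1{\omega_g}=\rho_g+O(B^{-2}),\qquad\text{where }\ \rho_g=1+\frac{\mathcal Ax_g}{B}\in\Big[1,1+\frac1B\Big].\tag{5}$$

**Lines.** Fix a line from $g'$ to $g$, and write $\rho=\rho_{g'}$.

Consider the set consisting of the line's source and $u_0,v_1,\dots,u_{i-1}$. The only arc leaving it is $u_{i-1}v_i$. So nobody outside the set can have an own title of the line before $u_{i-1}$ does, even if the network has cycles. Moreover, $u_i$ can obtain such a title only from $v_i$. Hence $L_{v_i}\setminus L_{u_i}$ contains $X_{i-1}-X_i+\text{tiny}$ own titles.

Both $|L_{v_i}|$ and $|L_{v_i}\setminus L_{u_i}|$ equal $|O_{g'}|+O(\tau)$. Put $\xi_i=M^iX_i/\tau$. By (1) and (5), there is an absolute constant $\kappa_1$ such that

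$$M^i\dot X_i=\rho\,\Big(\xi_{i-1}-\frac{\xi_i\pm1}{M}\Big)\,e^{\pm\kappa_1/B^2}.\tag{6}$$

Here $\pm a$ denotes a quantity of absolute value at most $a$.

Define $\hat\xi_0=1$ and $\hat\xi_i=\mathcal A(\rho\,\hat\xi_{i-1})$, so that $1\le\hat\xi_i\le2^i$. With $\kappa=\kappa_1+2$, we claim that

$$\xi_i=\hat\xi_i\,e^{\pm\kappa(i+1)/B^2}\qquad(0\le i\le k).$$

The case $i=0$ is the estimate for feeds. Assume the claim for $i-1$. Then $e^{-\kappa}\le\xi_{i-1}\le e^{\kappa}2^k$, and (6) and (3) give $\xi_i=O(2^k)$. For $M$ large in terms of $B$, the bracket in (6) is therefore $\xi_{i-1}e^{\pm1/B^2}$. Now apply (3). Since $\hat\xi_i\ge1$, its additive error fits into one more factor $e^{\pm1/B^2}$. This proves the claim. As $k=B^2$, we obtain $\xi_k=\hat\xi_k\,e^{O(1)}$.

**A line computes a moving average.** Let $S_1<S_2<\cdots$ be the points of a Poisson process of rate 1. Since $(\mathcal A\phi)(\tau)=\mathbf E\,\phi(\tau e^{-S_1})$, we have

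$$\hat\xi_k(\tau)=\mathbf E\,e^{U},\qquad U=\sum_{i=1}^k\ln\big(1+r(S_i)\big),\qquad r(\ell)=\rho(\tau e^{-\ell})-1\in[0,1/B].$$

The expectation is over the Poisson process only. Let $I=\int_0^kr$, and let $U'$ be the same sum taken over the points in $[0,k]$.

If $\nu$ is the number of those points, then $|U-U'|\le|\nu-k|/B$. Since $\nu$ is Poisson with mean $k=B^2$, we have $\mathbf E|\nu-k|/B\le1$ and $\mathbf E\,e^{2|\nu-k|/B}=O(1)$. Campbell's formulas give

$$\mathbf E\,U'=\int_0^k\ln(1+r)\ge I-\tfrac12,\qquad\mathbf E\,e^{2U'}=\exp\int_0^k(2r+r^2)\le e^{2I+1}.$$

Jensen's inequality now gives $\ln\hat\xi_k\ge I-\frac32$, and Cauchy–Schwarz gives $\ln\hat\xi_k\le I+O(1)$.

Regarding $x_{g'}$ as a function of $\tau$, we also have

$$I=\frac1B\,\mathbf E\int_0^kx_{g'}\big(\tau e^{-\ell-S_1}\big)\,d\ell=\frac{k\,\bar x_{g'}\pm1}{B},$$

because shifting the range of integration by $S_1$ changes the integral by at most $S_1$. Thus $\xi_k=e^{B\bar x_{g'}+O(1)}$. Inserting this and the value of $K$ into (4) gives

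$$\frac{h_g}{B}=1+\sum_{g'\text{ input of }g}e^{B(\bar x_{g'}-1/2)+O(1)}+O(1/B).$$

For large $B$ this proves (i).

**Timers.** If $\theta\ge\theta_P$, then $P\le M\tau$. So $h_g\le B+2$ and the timer is on.

If $\theta\le\theta_P-\delta$, then $M\tau\le Pe^{-\delta k}$. Up to that time the veteran's samplers together own at most $2B^2M\tau\le P/4$ titles, while the veteran owns between $P$ and $3P/2$. Each consultation of the veteran by one of them therefore enlarges the union of their libraries with probability at least $1/2$. By (3), $h_g\ge B^2/3$, so the timer is off. This proves (ii).

**The audience.** Let $g$ be the readout. By the argument for (4), its store holds $(B+O(1))M\tau$ titles of the other genre. These form a fraction $x_g+O(1/B)$ of its library.

By (1), a member of the audience buys from the store at rate $1+O(1/B)$, and buys the other genre from it at rate $x_g+O(1/B)$. His remaining purchases are tiny in number. Each of the other $n_0$ users makes at most $3D\tau$ purchases, so together they account for a fraction $O(1/B)$ of all sales. By (3),

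$$1-\sigma=\mathcal Ax_g+O(1/B).$$

Times before $\theta-1$ carry weight $e^{-k}$ in $\mathcal A$. For large $B$ this proves (iii). ∎

### Proof of Theorems 2 and 3

**The limiting equation.** For a set $S$ of users and $s\in S$, count the titles discovered by $s$ whose set of owners is exactly $S$. Let $y_{s,S}(t)$ be this number divided by $t$, and put $c_u(y)=\sum_s\sum_{S\ni u}y_{s,S}$. There are finitely many initial titles, so $|L_u|=t\,c_u(y(t))+O(1)$. In this proof constants may depend on the market and the history.

Let $r_{vu}=a_{vu}/c_v$. Consider the Markov chain on sets that adds $u\notin S$ to $S$ at rate $\sum_{v\in S}r_{vu}$. Let $Q_c$ be its forward operator, acting separately for each $s$. Let $\iota(\mu)$ be the vector with entry $\mu_s$ at $(s,\{s\})$ and zeros elsewhere. Finally, let

$$J_u(y)=\sum_vr_{vu}\sum_s\ \sum_{S\ni v,\ S\not\ni u}y_{s,S}\ \in[0,\alpha_uf_u],$$

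the probability per step that $u$ buys a recommended title, in the limit. Define

$$V(y)=-y+\iota(\mu(y))+Q_{c(y)}\,y,$$

where $\mu(y)=\lambda$ under declining and $\mu(y)=f-J(y)$ under substitution. Summing coordinates shows that solutions of $y'=V(y)$ satisfy

$$c_u'=-c_u+\mu_u+J_u.\tag{7}$$

By the law of large numbers, the limit points of $y(t)$ lie almost surely in a compact polytope $\mathcal Y$. Under declining $\mathcal Y=\{y\ge0:\lambda\le c(y)\le f\}$, and under substitution $\mathcal Y=\{y\ge0:c(y)=f\}$. The field $V$ is Lipschitz near $\mathcal Y$, and we may modify it elsewhere to make it globally Lipschitz. The purchasing rules give

$$y(t+1)=y(t)+\tfrac1{t+1}\big(V(y(t))+\zeta_{t+1}+o(1)\big),$$

where the $\zeta_t$ are bounded martingale differences.

We use the following standard fact ([3]; [4, Chapter 2]). For a bounded recursion of this form with $V$ Lipschitz, almost surely every limit point lies on a solution of $y'=V(y)$ that is defined for all real times and stays in the set of limit points.

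Call a solution *complete* if it is defined for all real times and stays in $\mathcal Y$. By the fact just quoted, a complete solution exists. To prove that $y(t)$ converges, it suffices to show that there is only one and that it is constant.

**Passage times.** If $\mu$ is constant along a complete solution, variation of constants gives

$$y_{s,S}(\theta)=\mu_s\int_0^\infty e^{-\ell}\,\Pr\big[\text{the chain started from }\{s\}\text{ at time }\theta-\ell\text{ is at }S\text{ at time }\theta\big]\,d\ell.\tag{8}$$

If $c$ is constant too, memorylessness shows that the chain after time $\ell$ is distributed as $\{u:T_{su}\le\ell\}$. Hence

$$\sum_{S\ni u}y_{s,S}=\mu_sZ_{su}(c).\tag{9}$$

Genres do not affect who buys which title. Conditional on that information, the genres of the discovered titles are independent. Once $y(t)$ is known to converge, (2) follows from (9), Hoeffding's inequality and the Borel–Cantelli lemma.

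**Declining.** Put $\Phi_u(c)=\sum_s\lambda_sZ_{su}(c)$, which is nonincreasing in $c$. We first show that

$$\Phi_u(c)<z\,\Phi_u(zc)\qquad\text{for all }c\ge\lambda\text{ and }z>1.\tag{10}$$

Multiplying $c$ by $z$ multiplies all passage times by $z$. Let $T_{su}$ denote the passage times for $zc$, and let $\psi(\ell)=(\ell-1)^+e^{-\ell}$. With infinite times contributing zero,

$$\frac{d}{dz}\big[z\,\Phi_u(zc)\big]=\sum_s\lambda_s\,\mathbf E\big[(1-T_{su})e^{-T_{su}}\big]\ge\lambda_u-\sum_{s\ne u}\lambda_s\,\mathbf E\,\psi(T_{su}).$$

Bound $\psi(T_{su})$ by the sum of $\psi$ over the lengths of all simple paths from $s$ to $u$. The length of a path with rates $r_1,\dots,r_j$ has density at most $r_1\cdots r_j\,\ell^{j-1}/(j-1)!$.

Let $\beta=3/7$. Since $zc\ge\lambda$ and all $\alpha_u\le0.3$, every user $u$ satisfies

$$\sum_v\lambda_vr_{vu}\le\alpha_uf_u\le\beta\lambda_u.$$

By induction on $j$, the sum of $\lambda_sr_1\cdots r_j$ over all $j$-arc paths ending at $u$ is at most $\beta^j\lambda_u$. Therefore

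$$\sum_{s\ne u}\lambda_s\,\mathbf E\,\psi(T_{su})\le\lambda_u\int_1^\infty(\ell-1)e^{-\ell}\,\beta e^{\beta\ell}\,d\ell=\lambda_u\cdot\frac{21}{16}\,e^{-4/7}<0.75\,\lambda_u.$$

The derivative is positive, which proves (10).

Let $\underline c_u$ and $\overline c_u$ be the infimum and supremum of $c_u$ over all complete solutions and all times. Couple the chains through Poisson clocks on the arcs. Raising the rates can then only enlarge the current set. So (8) gives

$$\Phi(\overline c)\le\underline c\le\overline c\le\Phi(\underline c).$$

Let $z=\max_u\overline c_u/\underline c_u$. If $z>1$, then (10) gives, for every $u$,

$$\overline c_u\le\Phi_u(\underline c)<z\,\Phi_u(z\underline c)\le z\,\Phi_u(\overline c)\le z\,\underline c_u.$$

This contradicts the definition of $z$. So $c$ takes a single value on all complete solutions, and it satisfies $c=\Phi(c)$. By (8), the complete solution is unique and constant.

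Conversely, any positive solution of $c=\Phi(c)$ defines an equilibrium through (8). That equilibrium lies in $\mathcal Y$ by (7). Hence the positive solution is unique, and Theorem 2 follows.

**Substitution.** On $\mathcal Y$ we have $c=f$, so the field is affine:

$$V(y)=\iota(f)-y+\Gamma y,\qquad\Gamma y=Q_fy-\iota(J(y)).$$

Choose $\bar\alpha\in(0,1)$ with $\bar\alpha\ge\max_u\alpha_u$, and consider the field $\iota(f)-y+\Gamma y/\bar\alpha$. It preserves the constraint $c=f$, because $c(\Gamma y)=0$. At a point of $\mathcal Y$ where some coordinate vanishes, the corresponding component of the field is nonnegative, because $J_u/\bar\alpha\le f_u$. Its forward flow therefore preserves $\mathcal Y$.

It follows that, for $y,\tilde y\in\mathcal Y$ and $\ell\ge0$,

$$\big\|e^{\ell(\Gamma-\mathrm{Id})}(y-\tilde y)\big\|=e^{-(1-\bar\alpha)\ell}\,\big\|e^{\bar\alpha\ell(\Gamma/\bar\alpha-\mathrm{Id})}(y-\tilde y)\big\|\le e^{-(1-\bar\alpha)\ell}\operatorname{diam}\mathcal Y.$$

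Comparing two complete solutions from arbitrarily early times shows that they coincide. A time shift of a complete solution is complete, so the unique one is constant. Its discovery rates satisfy $\mu\ge\lambda>0$, and (9) gives $\mu^TZ(f)=f^T$.

Finally, suppose $Z(f)$ were singular. Then some positive $\mu'\ne\mu$ would also satisfy $\mu'^TZ(f)=f^T$. Formula (8), with $\mu'$ and $c=f$, would define a point $y'\in\mathcal Y$ with $y'=\iota(\mu')+Q_fy'$. Summing coordinates as in (7) gives $\mu'=f-J(y')$. So $y'$ would be a second equilibrium, a contradiction. This proves Theorem 3. ∎
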